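# Sharp Normal Approximation in Hazard Rate Estimation Using the Inverse Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract:** Salha (2012) proved that the Inverse Gaussian (IG) kernel estimator of the hazard rate $f/S$, based on $n$ iid lifetimes and a bandwidth $h$, is asymptotically normal at a fixed point. Under local smoothness and growth conditions, we give upper and lower Berry–Esseen bounds that are uniform in the point of estimation.

For a class of smooth densities with finite mean, containing the gamma, Weibull and lognormal families, we find exactly where the limit theorem holds. If $nh^{5/2}\to0$, it holds along a sequence $x_n$, together with ratio consistency, if and only if $N=nh^{1/2}x_n^{3/2}f(x_n)\to\infty$ and $Nh^2/S(x_n)^2\to0$. The second condition is caused by a pole of the estimator. A change of denominator removes the pole and, with a suitable local bandwidth, gives asymptotic normality whenever $n\min\{S(x_n),1-S(x_n)\}\to\infty$. Under conditions stronger by logarithmic factors, we also obtain simultaneous confidence bands on intervals expanding to $(0,\infty)$.

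**Keywords:** Inverse Gaussian kernel, hazard rate function, Berry–Esseen bound, tail estimation, confidence band.

## 1. Introduction

In reliability and survival analysis, the hazard rate $r=f/S$ describes the risk of failure at each age. Here $f$ is the lifetime density, $F$ is the distribution function and $S=1-F$. Very early and very late failures are often of particular interest, so one needs to know over which range of ages a normal approximation can be trusted.

Kernel estimation of $r$ goes back to Watson and Leadbetter (1964); see also Rice and Rosenblatt (1976). For convolution kernels, Yandell (1983) obtained simultaneous bands on a fixed interval by extending the work of Bickel and Rosenblatt (1973). Such kernels place weight outside the positive half-line. To avoid this, Chen (2000) introduced gamma kernels and Scaillet (2004) introduced the IG kernel.

Salha (2012) divided the IG density estimator $\hat f$ by $\hat S(x)=1-\int_0^x\hat f$. He assumed that $f\in C^2$, $\int(x^3f'')^2<\infty$, $nh\to\infty$ and $nh^{5/2}\to0$. He showed that, at a fixed $x$, the ratio $\hat r$ satisfies
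$$\sqrt{nh^{1/2}}\,\big(\hat r(x)-r(x)\big)\xrightarrow{d}N\Big(0,\frac{x^{-3/2}r(x)}{2\sqrt\pi\,S(x)}\Big).\tag{1}$$
Bouezmarni, El Ghouch and Mesfioui (2011) treated gamma kernels with censored data. The most general result we know for asymmetric kernels is that of Breuil and Kaakaï (2025), who smooth the Nelson–Aalen estimator with a general associated kernel. Their central limit theorem is also at a fixed point, and it gives neither a rate nor a converse.

In this paper, we let the point of estimation move over the whole half-line, and we prove converses.

- Theorem 1 bounds the error in (1) from above and below, uniformly in $x$, under Conditions 1 and 2 below. At a fixed point with $f(x)>0$, it replaces $nh\to\infty$ by $nh^{1/2}\to\infty$ and needs smoothness only near $x$.
- Theorem 2 assumes the global Condition 3 and a finite mean. It gives the exact order of the error in the tail, and a necessary and sufficient condition for (1) with ratio consistency at moving points.
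- Theorem 3 is a simultaneous version of (1) on expanding intervals. It requires the sufficient conditions of Theorem 1, strengthened by powers of $\log n$.
- Theorem 4 determines, under the assumptions of Theorem 2, how far into the tail a bandwidth tending to zero can carry (1). It also shows that a modified estimator attains the largest possible range.

All results concern uncensored iid data and nonrandom bandwidths.

## 2. Preliminaries

This section contains the conditions, the estimators and four lemmas.

Let $X,X_1,\dots,X_n$ be iid with density $f$ on $(0,\infty)$, and let $g(t)=e^tf(e^t)$ be the density of $\log X$. For a point $x$ with $f(x)>0$, put
$$t=\log x,\qquad L=L(x)=1+|g'(t)|/g(t).$$
When arguments are omitted, $f,F,S,r$ are evaluated at $x$ and $g$ at $t$. We write $\phi$ and $\Phi$ for the density and distribution function of a standard normal variable $Z$.

**Conditions**

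The first two conditions refer to a point $x$ and a constant $A\ge1$.

1. We have $g(t)>0$. For $|s|\le1/(AL)$, the function $g(t+s)$ is twice continuously differentiable, and $|g^{(j)}(t+s)|\le AL^jg(t)$ for $j=1,2$.
2. For all $u\ge0$, $P(|\log(X/x)|\le u/L)\le Ae^{Au}g(t)/L$.
3. The function $V=-\log g$ belongs to $C^2(\mathbb R)$, and $0\le V''\le A_0(1+|V'|)$ for some constant $A_0$.

If $f(x)>0$ and $f$ is $C^2$ near $x$, then Conditions 1 and 2 hold at $x$ for $A$ large enough. Condition 3 is used only where stated. It is checked by differentiation for the following families, where $V$ is given up to a constant:

- exponential, gamma and Weibull, $V=-\alpha t+\lambda e^{kt}$;
- lognormal, $V$ quadratic;
- log-logistic, Lomax and Burr, $V=-\alpha t+\lambda\log(1+ce^{kt})$;
- Inverse Gaussian, $V=t/2+\alpha e^t+\lambda e^{-t}$.

**Definition of the estimators**

The IG kernel and density estimator are
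$$K_x(y)=\frac1{\sqrt{2\pi hy^3}}\exp\Big(-\frac{(y-x)^2}{2hx^2y}\Big),\qquad \hat f(x)=\frac1n\sum_{i=1}^nK_x(X_i).$$
Define the weights
$$\hat W(y)=1-\int_0^xK_u(y)\,du,\qquad \tilde W(y)=\int_0^yK_x(v)\,dv .$$
Let $\hat S(x)$ and $\tilde S(x)$ be the sample means of $\hat W(X_i)$ and $\tilde W(X_i)$, and put
$$\hat r=\hat f/\hat S,\qquad \tilde r=\hat f/\tilde S .$$
The first is Salha's estimator. For each $x$ we have $\hat S(x)\ne0$ almost surely, since $\hat W$ is analytic and nonconstant.

The second is the local constant occurrence/exposure estimator (see Nielsen and Tanggaard, 2001) with the IG kernel. Its denominator is of the type studied by Mombeni, Mansouri and Akhoond (2021) and by Lafaye de Micheaux and Ouimet (2021). We claim no novelty for its form.

We use the notation
$$\varepsilon=\sqrt{hx},\qquad w=x\varepsilon,\qquad p=wf=\varepsilon g,\qquad \mu(x)=E[X;X\le x],\qquad c_0=2\sqrt\pi .$$
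The results are expressed through three numbers,
$$N=np=nh^{1/2}x^{3/2}f(x),\qquad \delta=\varepsilon L,\qquad \kappa=h\mu(x)/S(x).$$
Finally, let
$$\hat T=\sqrt{c_0N}\Big(\frac{\hat r}{r}-1\Big),\qquad \hat\Delta=\sup_u|P(\hat T\le u)-\Phi(u)|,$$
and define $\tilde T$ and $\tilde\Delta$ in the same way. For $f(x)>0$, statement (1) says that $\hat\Delta\to0$.

*Convention.* A statement about $W$, $T$ or $\Delta$ without an accent applies to both estimators. For $\tilde r$, one replaces $\hat S$ by $\tilde S$ and **$\kappa$ by $0$**. With this convention, put
$$U=\hat f/f,\qquad D=\hat S/S,\qquad d=ED,\qquad b=EU-d .$$
The constants $c$, $C$ and those in $O(\cdot)$ and $\asymp$ depend only on $A$. Under Condition 3 they may depend on $f$.

We say that an estimator *obeys the normal law* along $(x_n,h_n)$ if $\Delta\to0$ and its ratio to $r(x_n)$ tends to 1 in probability. By the definition of $T$, this is equivalent to $\Delta\to0$ and $N\to\infty$.

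Condition 1 gives $g(t+s)\ge g(t)/2$ for $|s|\le1/(2AL)$. Hence
$$g/L\le4A\min(F,S),\qquad p\le4A\delta S,\qquad \varepsilon\le\delta.\tag{2}$$

**Lemma 1.** Under Condition 3, the following hold.

(i) Conditions 1 and 2 hold at every $x>0$ with the same $A$, and $g/L\asymp\min(F,S)$.

(ii) For each $j\ge0$, the function $L^jg$ is bounded. If $EX^k<\infty$ for some $k>0$, then $x^kL^j(g+S)\to0$ as $x\to\infty$.

**Proof.** Let $\Lambda=1+|V'|$, so that $L=\Lambda(t)$. Condition 3 gives
$$\Lambda(t+s)\le Le^{A_0|s|},\qquad g(t+s)\le g(t)e^{-V'(t)s},\qquad |g'|\le\Lambda g,\qquad |g''|\le(1+A_0)\Lambda^2g .$$
Conditions 1 and 2 follow. Since $V$ is convex and $g$ is integrable, $V'\ge c$ near $+\infty$ and $V'\le-c$ near $-\infty$. There the second inequality gives $S\le g/V'$ and $F\le g/|V'|$, respectively. On compact sets $g/L$ is bounded below. Together with (2), this proves (i).

At each end of the line, $|V'|$ is either bounded or tends to infinity. In the first case $L$ is bounded and $g\le C\min(F,S)$, and the moment assumption gives $x^kS\to0$. In the second case $g$ and $\min(F,S)$ decay faster than any exponential in $|t|$, while $L\le Ce^{A_0|t|}$. This proves (ii). ∎

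For $y>0$, we use the variables
$$s=\log\frac yx,\qquad z=\frac{y-x}{x\sqrt{hy}}=\frac2\varepsilon\sinh\frac s2 .$$
The second is the classical normalizing transformation of the IG law (Shuster, 1968). We have
$$|s|\le\varepsilon|z|,\qquad \frac{ds}{dz}=\frac{\varepsilon}{\cosh(s/2)},\qquad K_x(y)=w^{-1}e^{-3s/2}\phi(z).\tag{3}$$
Inside expectations, $s$ and $z$ are evaluated at $y=X$.

**Lemma 2.** Assume Conditions 1 and 2 and $\delta\le1$. If $|\beta|\le5$ and $|\psi(z)|\le e^{-z^2/4}$, then
$$E[e^{\beta s}\psi(z)]=p\int\psi+\varepsilon^2(g'+\beta g)\int z\psi(z)\,dz+O(p\delta^2).$$
The middle term is $O(p\delta)$. The contribution to the expectation from $|z|>R:=1/(A\delta)$ is $O(p\delta^3)$.

**Proof.** By (3), the expectation equals $\int\psi H$, where
$$H(z)=\varepsilon G(s(z)),\qquad G(s)=g(t+s)e^{\beta s}/\cosh(s/2).$$
For $|z|\le R$ we have $|s|\le1/(AL)$, so $|G^{(j)}(s)|\le CL^jg$ for $j\le2$. Also $|s'|\le\varepsilon$ and $|s''|\le\varepsilon^2$. Thus $|H''|\le Cp\delta^2$ there, while $H(0)=p$ and $H'(0)=\varepsilon^2(g'+\beta g)=O(p\delta)$. We apply Taylor's formula on $|z|\le R$. Extending the integrals of its first two terms to the whole line costs $O(p\delta^3)$.

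For the remaining range, $|e^{\beta s}\psi(z)|\le Ce^{-z^2/8}$. Condition 2 gives $P(|z|\le u)\le P(|s|\le\delta u/L)\le Ae^{Au}p/\delta$. Therefore
$$E[e^{-z^2/8};|z|>R]\le\int_R^\infty\frac u4e^{-u^2/8}P(|z|\le u)\,du\le C\frac p\delta e^{-R^2/16}\le Cp\delta^3.\qquad∎$$

The next lemma explains the difference between the two estimators. An observation $y$ well to the left of $x$ should have weight zero in an estimator of $S(x)$, but $\hat W$ gives it a weight close to $-3hy$.

**Lemma 3.** If $\varepsilon\le1$, then uniformly in $y>0$, with absolute constants,
$$\tilde W(y)=\Phi(z)+O(\varepsilon e^{-z^2/4}),$$
$$\hat W(y)=\Phi(z)+2\varepsilon e^{s/2}\phi(z)-3hy\,1\{y\le x\}\,(1+O(\varepsilon))+O(\varepsilon^2e^{-z^2/4}).$$

**Proof.** By (3), $K_x(y)\,dy=(1-\tanh(s/2))\phi(z)\,dz$. The function $\tanh(s/2)$ is odd in $z$ and at most $\varepsilon|z|/2$ in modulus. Hence $|\tilde W-\Phi(z)|\le\varepsilon\phi(z)/2$.

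Now put $a=\sqrt{hy}=\varepsilon e^{s/2}$. The substitution $u=y/(1+a\zeta)$ gives
$$\int_0^xK_u(y)\,du=\int_z^\infty\frac{\phi(\zeta)}{(1+a\zeta)^2}\,d\zeta .$$
Write $(1+v)^{-2}=1-2v+v^2q(v)$, where
$$q(v)=\frac{3+2v}{(1+v)^2}=3-v\Big(\frac3{1+v}+\frac1{(1+v)^2}\Big).$$
Then
$$\hat W=\Phi(z)+2a\phi(z)-a^2Q,\qquad Q=\int_z^\infty\zeta^2q(a\zeta)\phi(\zeta)\,d\zeta .$$

If $y>x$, then $0<q\le3$ on the range of integration, so $Q=O(e^{-z^2/3})$.

Let $y\le x$, so that $a\le\varepsilon$. If $\zeta\ge z$ and $a\zeta<-1/2$, then
$$1+a\zeta\ge1+az=y/x=a^2/\varepsilon^2\ge a^2>1/(4\zeta^2).$$
Hence $(1+a\zeta)^{-1}\le2+4\zeta^2$ for all $\zeta\ge z$. It follows that $|q(a\zeta)-3|\le C\varepsilon|\zeta|(1+\zeta^4)$, and so $Q=3+O(\varepsilon)+O(e^{-z^2/3})$.

In both cases $a^2=hy\le\varepsilon^2e^{|z|}$, which gives the result. ∎

**Lemma 4.** Under Conditions 1 and 2 with $\delta\le1$, the following hold.

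(i) $0\le K_x(y)/f\le C/p$, and $E(K_x(X)/f)^j=p^{1-j}\big(\int\phi^j+O(\delta^2)\big)$ for $j=1,2,3$.

(ii) $d=1-3\kappa(1+O(\delta))+O(\delta^2)$ and $b=3\kappa(1+O(\delta))+O(\delta^2)$.

(iii) $|W|\le C$ and $EW(X)^2\le C(1+\kappa)S$. Consequently,
$$\operatorname{Var}D\le\frac{C(1+\kappa)}{nS}\le\frac{C(1+\kappa)\delta}N .$$

**Proof.** Part (i) follows from (3) and Lemma 2, since $\phi$ is even.

Write $\Phi(z)=1\{y>x\}+\psi_0(z)$. The function $\psi_0$ is odd away from zero, and $|\psi_0|\le e^{-z^2/4}$. Lemmas 2 and 3 give
$$E\hat W=S-3h\mu(x)(1+O(\varepsilon))+O(p\delta).$$
They also give $|\hat W|\le C$ and $E|\hat W|\le C(S+p+h\mu(x))$. The same statements hold for $\tilde W$ without the terms in $\mu(x)$. Parts (ii) and (iii) now follow from (2) and (i). ∎

## 3. Main Results

In this section we prove three theorems. The lower bounds in the first two rest on the following lemma.

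**Lemma 5.** Consider a sequence of quadruples $(f,x,h,n)$ satisfying Conditions 1 and 2 with the same $A$. Suppose that $N\ge1$, $\delta\to0$, $\kappa$ is bounded and $\Delta\to0$. Then $\kappa\to0$ and $N\to\infty$.

**Proof.** Take any subsequence along which $\kappa\to k$ and $(c_0N)^{-1/2}\to\nu$. By Lemma 4, $D\to1-3k$ in probability. Hence
$$U=D\big(1+T/\sqrt{c_0N}\big)\xrightarrow{d}(1-3k)(1+\nu Z).$$
Since $EU\to1$ and $\operatorname{Var}U\le C/N\le C$, the limit has mean 1, so $k=0$. Since $U\ge0$, we must also have $\nu=0$. ∎

The first main result measures the error in (1).

**Theorem 1.** Assume Conditions 1 and 2 at $x$. There are constants $c,C>0$, depending only on $A$, such that the following hold.

(i) For all $n\ge1$ and $h>0$,
$$\hat\Delta\le C\big(N^{-1/2}+N^{1/2}(\delta^2+\kappa)\big),\qquad \tilde\Delta\le C\big(N^{-1/2}+N^{1/2}\delta^2\big).$$

(ii) If $N\ge1$ and $\delta+\kappa\le c$, then
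$$c\min\{1,\,N^{-1/2}+N^{1/2}|b|\}\le\Delta\le C\big(N^{-1/2}+N^{1/2}|b|+\delta+\kappa\big).$$

**Proof.** *Upper bound in (ii).* For $c$ small, Lemma 4 gives $d\ge3/4$ and $P(D<1/2)\le C\delta/N$.

Let $|u|\le\sqrt{c_0N}$ and $\rho=1+u/\sqrt{c_0N}\in[0,2]$. On $\{D>0\}$, the event $T\le u$ is the same as $U-\rho D\le0$. Now $U-\rho D$ is the mean of $n$ independent copies of
$$\xi=K_x(X)/f-\rho W(X)/S .$$
We use Lemma 4, the identity $\int\phi^2=1/c_0$, and the inequalities $1\le1/S\le C\delta/p$. They give
$$|\xi|\le\frac Cp,\qquad E\xi=b-\frac{ud}{\sqrt{c_0N}},\qquad \operatorname{Var}\xi=\frac{1+O(\delta^2)}{c_0p}+O\Big(\frac1S\Big)=\frac{1+O(\delta)}{c_0p}.\tag{4}$$
The Berry–Esseen inequality therefore yields
$$P(T\le u)=\Phi\big((ud-\sqrt{c_0N}\,b)(1+O(\delta))\big)+O(N^{-1/2}).$$
The function $\Phi$ is Lipschitz, and $\sup_u|\Phi(\alpha u)-\Phi(u)|\le C|\alpha-1|$ for $\alpha\ge1/2$. This proves the bound for $|u|\le\sqrt{c_0N}$. It extends to all $u$ by monotonicity, since $\Phi(-\sqrt{c_0N})\le N^{-1/2}$.

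*Part (i).* We have $N^{-1/2}+N^{1/2}(\delta^2+\kappa)\ge2\sqrt{\delta^2+\kappa}$. So (i) is trivial if $N<1$ or $\delta+\kappa>c$. Otherwise it follows from this inequality, the upper bound in (ii), and $|b|\le C(\delta^2+\kappa)$.

*Lower bound in (ii).* The idea of reversing the Berry–Esseen inequality by means of test functions is familiar from Hall and Barbour (1984).

Suppose that no $c$ works. Then there is a sequence $(f,x,h,n)$, with the same $A$, such that $N\ge1$, $\delta+\kappa\to0$ and
$$\Delta=o\big(\min\{1,N^{-1/2}+N^{1/2}|b|\}\big).\tag{5}$$
By Lemma 5, $N\to\infty$. Put $Y=\sqrt{c_0N}(U-D)/d$, so that $T=Yd/D$. By (4) with $\rho=1$, $Y$ is a sum of $n$ iid terms bounded by $CN^{-1/2}$. Its mean is $m=\sqrt{c_0N}\,b/d$, and its variance $\sigma^2$ tends to 1.

By Lemma 4, $\|W(X)/S\|_3+|E\xi|\le CS^{-2/3}=o(p^{-2/3})$. Hence $E(\xi-E\xi)^3\sim p^{-2}\int\phi^3$, and the third cumulant of $Y$ is
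$$\gamma\sim c_0^{3/2}N^{-1/2}\int\phi^3 .$$
Both $Y-m$ and $Y=TD/d$ converge in distribution to $Z$, so $m\to0$. Moreover,
$$E\min(1,|T-Y|)\le P(D<\tfrac12)+2\|Y\|_2\|D-d\|_2=o(N^{-1/2}).$$

The fourth central moments of the terms of $Y$ add up to $O(1/N)$, and $1/n=O(1/N)$ by (2). Thus, uniformly for $0\le u\le1$,
$$Ee^{iuY}=\exp\big(imu-\sigma^2u^2/2-i\gamma u^3/6+O(1/N)\big).$$
Taking imaginary parts, we obtain
$$E\sin(uT)=e^{-u^2/2}(mu-\gamma u^3/6)+o(|m|+N^{-1/2}).\tag{6}$$

For $\psi\in C_c^\infty(0,1)$, the function $\chi(y)=\int\psi(u)\sin(uy)\,du$ is an odd Schwartz function. Integration by parts gives
$$|E\chi(T)|=|E\chi(T)-E\chi(Z)|\le\Delta\int|\chi'| .$$
The functions $ue^{-u^2/2}$ and $u^3e^{-u^2/2}$ are linearly independent, so we can fix two such $\psi$ that are biorthogonal to them. Integrating (6) against these gives
$$|m|+|\gamma|\le C\Delta+o(|m|+N^{-1/2}).$$
Hence $N^{1/2}|b|+N^{-1/2}=O(\Delta)$, which contradicts (5). ∎

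**Corollary 1.** Fix $x$, and suppose only that $f(x)>0$ and that $f$ is $C^2$ near $x$. Then, with constants depending on $f$ and $x$,
$$\hat\Delta\le C\min\big\{1,(nh^{1/2})^{-1/2}+(nh^{5/2})^{1/2}\big\}.$$
For $\hat r$ we have $b=hB(x)+o(h)$ as $h\to0$, where
$$B(x)=\frac{x^3f''(x)}{2f(x)}+\frac{x^3f'(x)-3x^2f(x)+6\mu(x)}{2S(x)} .$$
If $B(x)\neq0$, $h$ is small and $N\ge1$, then the bound is of exact order.

**Proof.** By Theorem 1, only the expansion of $b$ needs proof. In the proof of Lemma 2, take $\beta=-3/2$ and $\psi=\phi$. The function $H''/\varepsilon^3$ is bounded on $|z|\le R$. It converges locally uniformly to $G''(0)=g''-3g'+2g=x^3f''$. Dominated convergence gives $EU=1+hx^3f''/(2f)+o(h)$, as in Scaillet (2004).

Since $\int z\psi_0(z)\,dz=-1/2$, Lemmas 2 and 3 give
$$E\hat S=S-\tfrac12\varepsilon^2g'+2\varepsilon^2g-3h\mu(x)+o(h).$$
It remains to substitute $g=xf$ and $g'=xf+x^2f'$. ∎

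The second term of $B$ is absent from the bias formula in Salha (2012), where the bias of $\hat S$ is treated as $o(h)$. This does not affect (1) at a fixed point, but the term can dominate in the tail. For $f(x)=e^{-x}$, one finds $B(x)=3(e^x-1-x-x^2/2)$.

The second main result describes exactly where the normal law holds.

**Theorem 2.** Assume Condition 3 and $\mu=EX<\infty$.

(i) The function $\hat S$ has exactly one zero $x_n^*$, and $\hat r<0$ on $(x_n^*,\infty)$. If $h\to0$ and $nh\to\infty$, then $S(x_n^*)/h\to3\mu$ in probability.

(ii) There are $x_0,h_0>0$ such that, uniformly for $x\ge x_0$, $h\le h_0$ and $N\ge1$,
$$\hat\Delta\asymp\min\Big\{1,\;N^{-1/2}+N^{1/2}\frac h{S(x)}\Big\}.$$

(iii) Let $nh^{5/2}\to0$, and let $x_n$ be any sequence of positive numbers. Then $\hat r$ obeys the normal law if and only if
$$nh^{1/2}x_n^{3/2}f(x_n)\to\infty\qquad\text{and}\qquad \frac{nh^{5/2}x_n^{3/2}f(x_n)}{S(x_n)^2}\to0.\tag{7}$$
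If also $EX^{5/2}<\infty$, then $\tilde r$ obeys the normal law if and only if the first condition in (7) holds.

**Proof.** By Lemma 1, as $x\to\infty$ and uniformly in $h$,
$$\kappa\sim\mu h/S,\qquad \delta^2/\kappa=xL^2S/\mu(x)\to0.\tag{8}$$

(i) As $u\to\infty$, $K_u(y)$ tends to a positive limit. So $\hat S$ decreases continuously and strictly from 1 to $-\infty$.

For a fixed $\lambda>0$, let $x$ solve $S(x)=\lambda h$. Then $x\to\infty$ and $nS\to\infty$. By (8), $\kappa\to\mu/\lambda$ and $\delta\to0$. Lemma 4 gives $\hat S(x)/S(x)\to1-3\mu/\lambda$ in probability. This limit is positive for $\lambda>3\mu$ and negative for $\lambda<3\mu$, which proves (i).

(ii) The upper bound follows from (8) and Theorem 1(i). If the lower bound fails, there is a sequence with $x\to\infty$, $h\to0$, $N\ge1$ and
$$\hat\Delta=o\big(\min\{1,N^{-1/2}+N^{1/2}h/S\}\big).$$
Passing to a subsequence, we may suppose that $\kappa$ is bounded or that $\kappa\to\infty$.

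If $\kappa$ is bounded, then $\delta\to0$ by (8), and $\kappa\to0$ by Lemma 5. Lemma 4 and (8) give $b\sim3\mu h/S$. This contradicts Theorem 1(ii).

If $\kappa\to\infty$, then $S=o(h)$. Also $S\delta^2=hxL^2S=o(h)$. Multiplying these relations gives $S\delta=o(h)$. By (2), $1\le N\le4AnS\delta=o(nh)$, so $nh\to\infty$. Part (i) now shows that $P(x>x_n^*)\to1$. Hence $P(\hat T\le0)\to1$, which contradicts $\hat\Delta\to0$.

(iii) Along the indices with $x_n>x_0$, the assertion for $\hat r$ follows from (ii). For the other indices, note that
$$N\delta^4=nh^{5/2}x^{5/2}L^4g,\qquad Nh^2/S^2=nh^{5/2}x^{1/2}g/S^2 .$$
By Lemma 1, both are $O(nh^{5/2})$ uniformly for $x\le x_0$. So the second condition in (7) is automatic there, and Theorem 1(i) shows that the normal law is equivalent to $N\to\infty$.

If $EX^{5/2}<\infty$, then $N\delta^4=O(nh^{5/2})$ uniformly on $(0,\infty)$. This gives the assertion for $\tilde r$. ∎

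The third main result treats all points of an interval $I_n=[\alpha_n,\omega_n]\subset(0,\infty)$ at once. Put
$$\ell_n=\int_{I_n}\frac{dx}{w}=\frac2{\sqrt h}\big(\alpha_n^{-1/2}-\omega_n^{-1/2}\big),\qquad \lambda_n=\sqrt{2\log\ell_n}.$$

**Theorem 3.** Suppose that Conditions 1 and 2 hold on $I_n$, with $A$ independent of $x$ and $n$. Suppose also that $\ell_n\to\infty$ and
$$\sup_{x\in I_n}\Big\{\frac{\log^3n}N+\delta\log^2n+N(\delta^2+\kappa)^2\log n\Big\}\to0,\tag{9}$$
where $\kappa=0$ in the case of $\tilde r$. Then, for every real $u$,
$$P\Big(\sup_{x\in I_n}|T(x)|\le\lambda_n+\frac{u-\log(2\sqrt2\,\pi)}{\lambda_n}\Big)\to\exp(-2e^{-u}).\tag{10}$$
The same limit holds for the probability that the band
$$\hat r(x)\Big(1\pm\frac{\lambda_n+(u-\log(2\sqrt2\,\pi))/\lambda_n}{\sqrt{c_0nh^{1/2}x^{3/2}\hat f(x)}}\Big)$$
contains $r(x)$ for all $x\in I_n$, and likewise with $\tilde r$ in place of $\hat r$.

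**Proof.** We follow the strategy of Bickel and Rosenblatt (1973) and use two known results.

(a) On a suitable probability space there are Brownian bridges $\mathbb B_n$ such that the empirical distribution function $F_n$ satisfies $\sup|\sqrt n(F_n-F)-\mathbb B_n\circ F|=O_P(n^{-1/2}\log n)$ (Komlós, Major and Tusnády, 1975).

(b) Let $\Gamma$ be the centered stationary Gaussian process with covariance function $e^{-\theta^2/4}$. Then (10) holds with $\sup_{[0,\ell_n]}|\Gamma|$ in place of $\sup_{I_n}|T|$ (Leadbetter, Lindgren and Rootzén, 1983, Chapters 8 and 11; the second spectral moment is $1/2$).

For large $n$ we have $\ell_n=\int_{I_n}(nf/N)\,dx\le n$. Call a term *negligible* if it is $o_P((\log n)^{-1/2})$ uniformly on $I_n$. Such terms do not affect (10).

*Step 1: the denominator.* The function $\hat S$ is decreasing in $x$. So is $\tilde S$, because $K_{x'}(y)/K_x(y)$ increases in $y$ when $x'>x$. For large $n$, the continuous function $E\hat S$ lies between $S/2$ and $2S$ on $I_n$, and $nS\ge\log n$ there by (2).

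Choose at most $2n+2$ points of $I_n$, including its ends, between which $E\hat S$ changes by at most $1/n$. By Lemma 4(iii) and Bernstein's inequality, with probability tending to one,
$$|\hat S-E\hat S|\le C\sqrt{S\log n/n}$$
at all these points. Between consecutive points $S$ changes by a bounded factor, so monotonicity extends the bound to $I_n$.

On this event, (2) gives $\sqrt N|D-d|\le C\sqrt{\delta\log n}$. By (9) and Lemma 4, both $\sqrt N(D-1)$ and $\sqrt N(EU-1)$ are negligible.

*Step 2: Gaussian approximation of the numerator.* We have
$$\sqrt N(U-EU)=\sqrt{w/f}\int K_x\,d\big[\sqrt n(F_n-F)\big].$$
The kernel is unimodal and vanishes at both ends of $(0,\infty)$, so its total variation is at most $C/w$. By (a) and integration by parts, replacing the empirical process by $\mathbb B_n\circ F$ costs $O_P(\sup_{I_n}N^{-1/2}\log n)$. This is negligible.

Write $\mathbb B_n(\cdot)=\mathbb W(\cdot)-(\cdot)\mathbb W(1)$ with a Wiener process $\mathbb W$. The last term contributes $O(\sqrt p)\,\mathbb W(1)$, which is negligible because $p\le C\delta$.

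Now change variables to
$$v=-2/\sqrt{hy},\qquad \tau=-2/\sqrt{hx}.$$
Then $dx/d\tau=w$, and $\tau$ ranges over an interval of length $\ell_n$. A comparison of covariances shows that the remaining Gaussian process has the law of $\int k_x\,d\mathbb W_0$. Here $\mathbb W_0$ is a Wiener process on $\mathbb R$, $k_x(v)=0$ for $v\ge0$, and
$$k_x(v)=\sqrt{\frac w{f(x)}}\,K_x(y)\sqrt{f(y)\frac{dy}{dv}}=\phi(z)\,e^{-5s/4}\sqrt{\frac{g(t+s)}{g(t)}},\qquad v<0 .$$

*Step 3: reduction to a stationary process.* Put $\theta=v-\tau$. For $v<0$ we have $\theta=2z/(1+e^{s/2})$. On $|z|\le R$ we have $|s|\le1$. There $3/4\le\theta/z\le5/4$ and $|\theta-z|\le C\varepsilon z^2$, and Condition 1 gives $|g(t+s)/g(t)-1|\le A\delta|z|$. Hence
$$|k_x(v)-\phi(\theta)|\le C\delta e^{-\theta^2/8}\qquad(|z|\le R).$$
On the rest of the line $|\theta|\ge3R/4$, so the integral of $\phi(\theta)^2$ over it is $O(\delta^3)$. The integral of $k_x^2$ over it is $p^{-1}E[e^{-3s}\phi(z)^2;|z|>R]$, which is $O(\delta^3)$ by Lemma 2. Therefore
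$$\|k_x-\phi(\cdot-\tau)\|_2\le C\delta\le C\log^{-2}n .$$

Differentiating at fixed $v$ gives
$$\frac{\partial k_x}{\partial\tau}=k_x\Big(ze^{s/2}+\frac\varepsilon2\Big(\frac52-\frac{g'}g\Big)\Big).$$
By Lemma 2, the $L^2$ norm of this derivative is at most $C$.

So the Gaussian process $\int(k_x-\phi(\cdot-\tau))\,d\mathbb W_0$ has standard deviation at most $C\log^{-2}n$. Its increments have standard deviation at most $C|\tau-\tau'|$, on an interval of length at most $n$. By the entropy bound of Dudley (1967), the expected supremum of its modulus is at most
$$C\int_0^{C\log^{-2}n}\sqrt{\log(Cn/\eta)}\,d\eta=O(\log^{-3/2}n).$$
This process is therefore negligible. Finally, $\sqrt{c_0}\int\phi(v-\tau)\,d\mathbb W_0(v)$ has the law of $\Gamma(\tau)$.

*Step 4: conclusion.* By Steps 1–3 and (b), statement (10) holds for $\sqrt{c_0N}(U-D)=TD$. The supremum of its modulus is $O_P(\sqrt{\log n})$. By (9) and Step 1, $U-1$ and $D-1$ are then $o_P(1/\log n)$ uniformly on $I_n$. So multiplying $TD$ by fixed powers of $U$ and $D$ changes it by a negligible term. This proves (10) and the statement about the band. ∎

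If $N\ge\log^7n$ on $I_n$, the middle term of (9) tends to zero whenever the last one does. Thus (9) differs from the pointwise conditions of Theorem 1(i) only by powers of $\log n$.

For example, take $f(x)=e^{-x}$, $h=n^{-1/2}$ and $I_n=[n^{-\eta_1},\eta_2\log n]$ with $\eta_1,\eta_2>0$. Theorem 3 applies to $\hat r$ when $\eta_1<1/2$ and $\eta_2<1/4$. It applies to $\tilde r$ when $\eta_1<1/2$ and $\eta_2<3/4$. If one of these limits is exceeded, Theorem 2(iii) shows that even the pointwise normal law fails at the corresponding endpoint.

## 4. Bandwidth selection

At a fixed point with $B(x)\ne0$, Corollary 1 shows that the best order of $\hat\Delta$, among bandwidths with $h\to0$ and $N\ge1$, is $n^{-1/3}$. It is attained for $h\asymp n^{-2/3}$. We now solve the same problem at moving points. Put
$$J=n^2x^3f(x)^2S(x),\qquad M=nxf(x)/L(x).$$
Under Condition 3, Lemma 1 gives $M\asymp n\min(F,S)$.

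**Theorem 4.** Under Condition 3, the following hold.

(i) Let $EX<\infty$ and $x_n\to\infty$. There is a sequence $h_n\to0$ for which $\hat r$ obeys the normal law if and only if $J\to\infty$. In that case the best order of $\hat\Delta$ among such sequences is $J^{-1/6}$, and it is attained at $h=SJ^{-1/3}$.

(ii) For all $x>0$ and $n\ge1$, the bandwidth $h=x^{-1}L^{-2}M^{-2/3}$ gives
$$\tilde\Delta\le C\big(n\min\{F(x),S(x)\}\big)^{-1/3}.$$
With this bandwidth, $\tilde r$ obeys the normal law whenever $n\min\{F(x_n),S(x_n)\}\to\infty$.

(iii) Suppose that $n\min\{F(x_n),S(x_n)\}$ is bounded. Then there are densities $f_n$, satisfying Conditions 1 and 2 at $x_n$ with a common constant, such that no estimator of the hazard rate at $x_n$ is ratio consistent under both $f$ and $f_n$.

**Proof.** (i) Since $h/S=N^2/J$, Theorem 2(ii) reads
$$\hat\Delta\asymp\min\{1,N^{-1/2}+N^{5/2}/J\}.$$
The sum is at least $J^{-1/6}$. It equals $2J^{-1/6}$ when $N=J^{1/3}$, that is, when $h=SJ^{-1/3}$. This bandwidth tends to zero if $J\to\infty$.

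(ii) For this bandwidth, $\delta=M^{-1/3}$ and $N=M\delta=M^{2/3}$. The claim follows from Theorem 1(i).

(iii) We use the standard two-point argument. Take a smooth even function $\chi$ supported in $[-1,1]$, with $|\chi|\le\chi(0)=1$ and $\int\chi=0$. With $t=\log x_n$, let the density of $\log X$ under $f_n$ be
$$g_n(t+s)=g(t+s)+\tfrac14g(t)\chi(2ALs).$$
This is a probability density, and $1/2\le g_n/g\le3/2$. Its value of $L$ at $x_n$ lies in $[4L/5,L]$. So it satisfies Conditions 1 and 2 with a larger constant that does not depend on $n$.

The value $S(x_n)$ is unchanged, while $r(x_n)$ is multiplied by $5/4$. The two densities agree outside an interval of probability at most $Cg/L=O(1/n)$. The sample misses this interval with probability bounded away from zero, and on that event the two joint laws coincide. Hence no estimator can be ratio consistent under both. ∎

For the exponential distribution, $J=n^2x^3e^{-3x}$. No bandwidth tending to zero makes $\hat r$ obey the normal law once $S(x_n)\le n^{-2/3}/\log n$, although about $n^{1/3}/\log n$ observations lie in that region. By contrast, $\tilde r$ obeys it in the tail as long as $nS(x_n)\to\infty$.

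## 5. Conclusion

We have strengthened the fixed-point limit theorem for the IG kernel hazard estimator to uniform upper and lower error bounds, and to a simultaneous limit theorem on expanding intervals. For densities satisfying Condition 3 with finite mean, and for $nh^{5/2}\to0$, the range of validity is given exactly by (7). The restriction in the tail arises because $\hat S$ underestimates $S$ there by about $3hEX$. The occurrence/exposure denominator removes this defect, and its range in Theorem 4 cannot be enlarged by any estimator, in the sense of part (iii).

The bandwidths in Theorem 4 depend on $f$. We have not treated data-driven bandwidths or censoring, and we do not claim that the powers of $\log n$ in (9) are optimal.
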